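# Minimality, Weak Edges and Sharp Rates in Nonparametric Causal Structural Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal discovery method is uniformly consistent if one sample size makes its errors unlikely for every model in a class. The main theorem of Wang's thesis asserts this property for nonparametric models with arbitrarily weak edges, assuming $k$-Triangle-Faithfulness, smoothness and a lower bound on all conditional densities. We improve that theorem in two ways.

First, we replace $k$-Triangle-Faithfulness by a strictly weaker quantitative minimality assumption, weaken the smoothness, remove the lower bound on densities, and prove an exponential error bound. On compact classes, the new assumption is also necessary for a method that converges to minimal graphs. A version based on sparsest Markov representations answers a question left open in the thesis.

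Second, for Lipschitz densities bounded away from zero and small $k$, we find the exact order of the narrowest honest confidence band for a causal mechanism. Suppose the variable has $s$ parents and at least one other non-descendant. Under $k$-Triangle-Faithfulness the order is $(\log n/n^2)^{1/(2s+2\alpha+5)}$, where $\alpha$ is the *independence number* of those other non-descendants. Under minimality alone, $\alpha$ is replaced by their number.

We use a new algorithm, because the Very Conservative SGS algorithm of the thesis can err with probability tending to one.

## 1 Introduction

No finite sample reveals every weak cause. A method that tolerates weak causes may therefore omit edges and may answer "Unknown", but what it does report should be reliable. We ask which assumption makes this possible in nonparametric models, and how accurate the reported mechanisms can be.

### 1.1 Background

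Let $\mathbf V$ be a causally sufficient set of $d\ge2$ variables with values in $[0,1]$. A **model** $M=\langle P,G\rangle$ consists of a directed acyclic graph (DAG) $G$ and a distribution $P$, with density $p$, that is Markov to $G$. We observe $n$ independent draws from $P$. The **mechanism** of $Y$ is $p_{Y|Pa_G(Y)}$. It gives the law of $Y$ when all other variables are manipulated.

We write $F\subseteq G$ if $F$ is obtained from $G$ by deleting edges. We write $H\preceq F$ if every d-separation of $F$ holds in $H$. Markov equivalence, $H\sim F$, means that this holds in both directions, and $H\prec F$ means $H\preceq F$ and $H\not\sim F$. We use three standard facts [17, 19].

- **(F1)** Two vertices are non-adjacent if and only if some set d-separates them.
- **(F2)** If $\langle X,Z,Y\rangle$ is unshielded, a set that d-separates $X$ and $Y$ contains $Z$ if and only if $Z$ is a non-collider.
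- **(F3)** DAGs with the same adjacencies and unshielded colliders are Markov equivalent.

As in the thesis [20], dependence is measured both on average and in the worst case:
$$\epsilon_P(\mathbf A,\mathbf B|\mathbf W)=\|p_{\mathbf A,\mathbf B,\mathbf W}-p_{\mathbf A,\mathbf W}\,p_{\mathbf B|\mathbf W}\|_1=\mathbb E\,\|p_{\mathbf B|\mathbf A,\mathbf W}-p_{\mathbf B|\mathbf W}\|_1,$$
$$\Delta_P(X,Y|\mathbf W)=\sup_{\mathbf w,x,x'}\|p_{Y|\mathbf w,x}-p_{Y|\mathbf w,x'}\|_1 .$$
The first is symmetric in $\mathbf A$ and $\mathbf B$, and $\epsilon_P\le\Delta_P\le2$. The **strength** of an edge is $e(X\to Y)=\Delta_P(X,Y|Pa_G(Y)\setminus\{X\})$.

### 1.2 Faithfulness assumptions and earlier work

Faithfulness alone does not permit uniform consistency [15]. Strong faithfulness does [5], but it excludes weak edges and often fails [18]. Spirtes and Zhang [16] introduced $k$-Triangle-Faithfulness for linear Gaussian models, and Wang and Spirtes [21] proposed a nonparametric form. We use the weaker form given in the thesis [20].

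Call $\mathbf W\subseteq\mathbf V\setminus\{X,Y\}$ **critical** for an edge $X\to Y$ if there is a vertex $Z$, adjacent to both endpoints, such that $Z\in\mathbf W$ if and only if $Z$ is a collider on $\langle X,Z,Y\rangle$.

**$k$-Triangle-Faithfulness:** $\Delta_P(X,Y|\mathbf W)\ge k\,e(X\to Y)$ for every edge of $G$ and every set critical for it.

**TV Smoothness($L$):** $\|p_{Y|\mathbf a}-p_{Y|\mathbf a'}\|_1\le L\|\mathbf a-\mathbf a'\|_1$ for all $Y$ and $\mathbf A\subseteq\mathbf V\setminus\{Y\}$.

**NZ($T$):** $p_{Y|\mathbf A}\ge T$ for all such $Y$ and $\mathbf A$.

Let $\phi^{k,L,T}$ be the class of models satisfying all three, where $0<k,T\le1\le L$. An output **errs** if it contains an adjacency, a marked non-collider or an orientation that is not in $G$. Theorem 2.2.3 of [20] states that the error probability of the Very Conservative SGS (VCSGS) algorithm tends to zero uniformly over $\phi^{k,L,T}$. Uniform consistency of the estimated mechanisms is deduced from it, without a rate. Section 2.5 of [20] asks for similar results under assumptions such as the Sparsest Markov Representation (SMR) assumption.

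Raskutti and Uhler [13] prove uniform consistency under a strong SMR assumption, whose fixed threshold again excludes weak edges. Zhang [23] showed that triangle-faithfulness and subgraph minimality together imply Pearl's minimality [12]; our Theorem 2.3 is a quantitative form of this. Lin and Zhang [8] showed that certain convergence properties must be sacrificed where Pearl's minimality fails. This is the closest precursor of our necessity theorem.

Two recent papers treat linear Gaussian models. Jahn et al. [3] control a false discovery rate under conditions weaker than triangle-faithfulness, for a more lenient notion of error. Zhao [24] finds the local minimax length of honest intervals for a total effect under $k$-Triangle-Faithfulness, near a distribution at which one edge is absent. Section 4 takes a similar local viewpoint, but it is nonparametric and allows any number of weak edges.

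### 1.3 Overview

Section 2 introduces our assumptions and proves that they are strictly weaker than those of the thesis. Section 3 proves uniform consistency and necessity, and gives the counterexample for VCSGS. Section 4 determines the rates. Three technical proofs are in the Appendix.

## 2 The $\omega$-Minimality Assumption

### 2.1 Misfit, razors and smoothness

The **misfit** $D_P(H)$ of a DAG $H$ is the largest value of $\epsilon_P(\mathbf A,\mathbf B|\mathbf W)$ over the d-separations of $H$, or zero if there are none. It vanishes exactly when $P$ is Markov to $H$. For distributions on a finite grid we use the same definitions with sums.

**Lemma 2.1.** *If $\|P-P'\|_1\le\delta$, then $\mathbb E_P\|p_{\mathbf B|\mathbf W}-p'_{\mathbf B|\mathbf W}\|_1\le2\delta$ for any versions of the conditional densities. Moreover $|\epsilon_P-\epsilon_{P'}|\le4\delta$ and $|D_P-D_{P'}|\le4\delta$.*

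*Proof.* The first claim follows from
$$p_{\mathbf W}(p_{\mathbf B|\mathbf W}-p'_{\mathbf B|\mathbf W})=(p_{\mathbf B,\mathbf W}-p'_{\mathbf B,\mathbf W})+(p'_{\mathbf W}-p_{\mathbf W})p'_{\mathbf B|\mathbf W}.$$
It gives $\|p_{\mathbf A,\mathbf W}p_{\mathbf B|\mathbf W}-p'_{\mathbf A,\mathbf W}p'_{\mathbf B|\mathbf W}\|_1\le3\delta$, and the other claims follow. ∎

Borrowing a term from [7, 23], we call a relation $H\lhd F$ between DAGs a **razor** if:

- **(R1)** whenever $H\lhd F$, some pair adjacent in $F$ is non-adjacent in $H$;
- **(R2)** whenever $H\prec F$, there is $H'\sim H$ with $H'\lhd F$.

Let $\mathrm{Min}(P)$ be the set of DAGs $F$ such that $D_P(F)=0$ and $D_P(H)>0$ for all $H\lhd F$. We have three cases in mind.

| Razor | $H\lhd F$ means | Markov DAGs in $\mathrm{Min}(P)$ |
|---|---|---|
| Pearl | $H\prec F$ | those minimal in Pearl's sense |
| Sparsity | $H$ has fewer edges than $F$ | the sparsest |
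| Triangle | $H\subsetneq F$, or $H$ d-separates the endpoints of an edge of $F$ by a set critical for it in $F$ | the subgraph-minimal, triangle-faithful ones |

**Lemma 2.2.** *These three relations are razors. For any razor, if $P$ is Markov and faithful to $H_0$, then $\mathrm{Min}(P)$ is the equivalence class of $H_0$.*

*Proof.* Let $H\prec F$. By (F1), $F$ has a subgraph $F'$ with exactly the adjacencies of $H$. Suppose that $H$ does not d-separate the endpoints of any edge of $F$ by a critical set. Let $\langle X,Z,Y\rangle$ be unshielded in $H$.

If $X$ and $Y$ are non-adjacent in $F$, a set separating them in $F$ also separates them in $H$. If they are adjacent in $F$, a set $\mathbf W$ separating them in $H$ is not critical, so $Z\in\mathbf W$ exactly when $Z$ is a non-collider in $F$. In both cases (F2) shows that $Z$ has the same status in $H$ and $F$. Hence $H\sim F'$ by (F3), and $F'\ne F$.

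This proves (R2) for the triangle razor. It also shows that $H\prec F$ forces $H$ to have fewer edges, which gives (R1) for Pearl's razor and (R2) for sparsity. The other conditions are immediate.

Now let $P$ be Markov and faithful to $H_0$. Every $F\sim H_0$ is in $\mathrm{Min}(P)$ by (R1) and (F1). Any other $F$ with $D_P(F)=0$ has $H_0\prec F$ and is excluded by (R2). ∎

Fix a razor and a **modulus**, that is, any function $\omega:(0,1]\to(0,1]$.

**$\omega$-Minimality Assumption:** For every $t\in(0,1]$ there is a subgraph $F\subseteq G$ such that
$$D_P(F)\le t,\qquad D_P(H)\ge\omega(t)\quad\text{for all }H\lhd F. \tag{1}$$

In words, weak edges may be pruned at cost $t$, and what remains must be minimal with a margin. By (R2), the assumption is weakest for Pearl's razor. For the sparsity razor it is a quantitative SMR-type assumption that permits weak edges.

Next, divide $[0,1]$ into $J$ equal bins, and so $[0,1]^d$ into $J^d$ cells. Let $P^J$ have the same cell probabilities as $P$. Within a cell, let its coordinates be independent, each following its marginal law conditioned on its bin (uniform if the bin is null).

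**Grid Smoothness($\beta$):** $\|P-P^J\|_1\le\beta(J)$ for all $J$, where $\beta(J)\to0$.

This condition allows the density to vanish, to jump and to be unbounded.

### 2.2 Comparison with $k$-Triangle-Faithfulness

**Theorem 2.3.** *TV Smoothness($L$) implies Grid Smoothness with $\beta(J)=d^2L/J$. Every model in $\phi^{k,L,T}$ is $\omega$-minimal for the triangle razor, and hence for Pearl's razor, with*
$$\omega(t)=\Big(\frac{kTt}{16d^3L}\Big)^d .$$

We use the following lemma, proved in the Appendix.

**Lemma 2.4.** *Under TV Smoothness($L$) and NZ($T$),*
$$\epsilon_P(X,Y|\mathbf W)\ge\big(T\Delta_P(X,Y|\mathbf W)/(8dL)\big)^d .$$

*Proof of Theorem 2.3.* Suppose the $i$th factors of two chain-rule products differ by at most $a_i$ in $L_1$, for all conditioning values. Replacing one factor at a time shows that the products differ by at most $\sum_i a_i$. We use this twice.

First, it gives $\|p_{\mathbf V\setminus X|x}-p_{\mathbf V\setminus X|x'}\|_1\le dL|x-x'|$. Let $K_X$ be the Markov kernel that redraws $X$ from its marginal conditioned on its current bin. Then $\|P-PK_X\|_1\le dL/J$. Applying all $d$ kernels produces $P^J$, and kernels contract $L_1$. Thus $\|P-P^J\|_1\le d^2L/J$.

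Second, given $t$, obtain $F$ by deleting the edges of strength at most $t/(2d^2)$. Obtain $P'$ by setting the deleted parents to $0$ in each mechanism. Then $P'$ is Markov to $F$. The distance $\|P-P'\|_1$ is at most the sum of the deleted strengths, which is at most $t/4$. Lemma 2.1 gives $D_P(F)\le t$.

Let $H\lhd F$. If $H\subsetneq F$ omits $X\to Y$, then $H$ d-separates $X$ and $Y$ by $\mathbf W=Pa_G(Y)\setminus\{X\}$. Otherwise $H$ d-separates the endpoints of some edge $X\to Y$ of $F$ by a set $\mathbf W$ that is critical in $F$, and hence in $G$. In either case
$$\Delta_P(X,Y|\mathbf W)\ge k\,e(X\to Y)\ge kt/(2d^2).$$
Lemma 2.4 now gives $D_P(H)\ge\omega(t)$. ∎

***Example (the new assumption is strictly weaker).*** Let $G$ consist of any DAG on $X_1,\dots,X_r$, together with edges $I_j\to X_j$ from vertices $I_j$ that have no other neighbors. Assume only that $\epsilon_P(I_j,X_j)\ge\lambda$ for all $j$, where $0<\lambda\le1$. Then the model is $\omega$-minimal for Pearl's razor with $\omega(t)=\lambda t$, whatever weak edges or cancellations occur among the $X_j$.

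To see this, choose $F\subseteq G$ minimal among the subgraphs that contain every $I_j\to X_j$ and have misfit at most $t$. Let $H\prec F$. If $H$ lacks an adjacency $I_j-X_j$, then $I_j$ is isolated in $H$, so $D_P(H)\ge\lambda$.

Otherwise, each edge $X_i\to X_j$ of $F$ whose adjacency survives in $H$ belongs to the unshielded collider $X_i\to X_j\leftarrow I_j$, which $H$ shares by (F2). An edge $X_j\to I_j$ can therefore occur in $H$ only if $X_j$ has no parent there, and reversing it preserves equivalence. So $H$ is equivalent to a proper subgraph of $F$ containing every $I_j\to X_j$, and $D_P(H)>t$.

For a concrete case, take uniform $I_j$, put $u_j=2x_j-1$ and $v_j=2i_j-1$, and use the mechanisms
$$1+\tfrac14u_1v_1,\qquad 1+\tfrac14u_2(u_1+v_2),\qquad 1+\tfrac14u_3(u_2-\tfrac1{12}u_1+v_3).$$
Since $\mathbb E[u_2|x_1]=u_1/12$, the variables $X_1$ and $X_3$ are independent, although $e(X_1\to X_3)>0$. So $k$-Triangle-Faithfulness fails for every $k>0$.

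## 3 Uniform Consistency

### 3.1 Inference of structure

Like other confidence sets for causal structure [22], our algorithm keeps every graph that the data do not rule out.

> **Algorithm 1: Razor Algorithm**
>
> **Input:** the sample, a razor, and parameters $J,\delta,t$.
>
> 1. Compute the empirical cell frequencies $\hat\pi$, and set $\hat D=D_{\hat\pi}$.
> 2. Let $\mathcal L$ be the list of DAGs $F$ with $\hat D(F)\le t+4\delta$ and $\hat D(H)>4\delta$ for all $H\lhd F$.
> 3. If $\mathcal L$ is empty, report nothing. Otherwise report the adjacencies, non-colliders and orientations common to all its members.
> 4. If $\mathcal L$ is nonempty and all members give $Y$ the same parent set $\mathbf S$, report the histogram $\hat p(y|\mathbf s)=J\,\hat\pi(\text{bin of }y\mid\text{cell of }\mathbf s)$, taken uniform on empty cells. Otherwise mark the mechanism of $Y$ as Unknown.

**Theorem 3.1.** *Suppose $P$ satisfies Grid Smoothness($\beta$), and*
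$$\delta\ge\beta(J)+2\sqrt{J^d/n},\qquad\omega(t)>8\delta. \tag{2}$$
*The following hold on an event of probability at least $1-e^{-J^d/2}$.*

1. *If $\langle P,G\rangle$ is $\omega$-minimal, then $\mathcal L$ contains some $F\subseteq G$ with $D_P(F)\le t$. In particular the output does not err.*
2. *If $t+8\delta$ is smaller than every positive misfit of $P$, then $\mathcal L=\mathrm{Min}(P)$.*

*Proof.* For $\nu$ draws from a distribution $\pi$ on $K$ categories, Cauchy–Schwarz gives $\mathbb E\|\hat\pi-\pi\|_1\le\sqrt{K/\nu}$. One draw changes this norm by at most $2/\nu$, so McDiarmid's inequality gives
$$\Pr\big(\|\hat\pi-\pi\|_1>2\sqrt{K/\nu}\big)\le e^{-K/2}. \tag{3}$$
Apply this with $K=J^d$ and $\nu=n$, and work on the complementary event.

Define $\hat P$ like $P^J$, but with cell probabilities $\hat\pi$. Then $\|\hat P-P\|_1\le\delta$. The within-bin densities factor out of each $\epsilon_{\hat P}$ and integrate to one, so $D_{\hat P}=\hat D$. Lemma 2.1 gives $|\hat D-D_P|\le4\delta$.

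The graph $F$ in (1) therefore has $\hat D(F)\le t+4\delta$, and $\hat D(H)\ge\omega(t)-4\delta>4\delta$ for all $H\lhd F$. So $F\in\mathcal L$. Every reported feature is a feature of $F$, and hence of $G$.

Under the hypothesis of part 2, a zero misfit gives $\hat D\le4\delta$ and a positive misfit gives $\hat D>t+4\delta$. Step 2 then selects exactly $\mathrm{Min}(P)$. ∎

From now on take $J_n=\lceil n^{1/(d+2)}\rceil$, with $\delta_n\to0$ and $t_n\to0$ satisfying (2) for large $n$. This is always possible: let $1/t_n$ be the largest integer $j\le n$ with $\omega(1/j)>8\delta_n$. For all large $n$,
$$\sup_M P^n(\text{the output errs})\le\exp\big(-\tfrac12n^{d/(d+2)}\big),$$
where $M$ ranges over all $\omega$-minimal models with Grid Smoothness($\beta$).

Part 2 shows that this is not achieved by abstaining. At every faithful distribution the algorithm eventually returns the whole equivalence class. With the sparsity razor it does so at every model satisfying SMR, faithful or not. This answers the question about SMR in [20].

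For $\phi^{k,L,T}$, Theorem 2.3 shows that $\delta_n=n^{-1/(d+3)}$ and $t_n=1/\log n$ are valid for large $n$. So $k$, $L$ and $T$ need not be known.

### 3.2 Inference of causal effects

TV Smoothness holds for every product density, so it cannot control the error of a histogram. For pointwise statements we need a condition that the histogram bound in [20] also uses implicitly.

**Regularity($\Lambda$):** $1/\Lambda\le p\le\Lambda$, and $p$ is $\Lambda$-Lipschitz.

Below, $C$ denotes a constant depending only on $d$, $\Lambda$ and $k$, which may change between occurrences. Under Regularity, all marginal and conditional densities lie in $[\Lambda^{-2},\Lambda^2]$ and are $C$-Lipschitz. In particular TV Smoothness and NZ hold.

**Theorem 3.2.** *In the setting of Theorem 3.1(1), and on the same event, every reported mechanism satisfies*
$$\mathbb E_P\|\hat p_{Y|\mathbf S}-p_{Y|Pa_G(Y)}\|_1\le t+6\delta+\|p_Y-\bar p_Y\|_1 .$$
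*Here $\bar p_Y$ is $p_Y$ averaged over each bin, and the expectation is over the conditioning values. Over $\Lambda$-regular $\omega$-minimal models, the error in supremum norm, which is the distance used in [20], tends to zero uniformly in probability.*

*Proof.* Let $F\subseteq G$ be as in Theorem 3.1. Then $\mathbf S=Pa_F(Y)$, and the other parents of $Y$ in $G$ are non-descendants of $Y$ in $F$. Hence
$$\mathbb E_P\|p_{Y|Pa_G(Y)}-p_{Y|\mathbf S}\|_1\le D_P(F)\le t. \tag{4}$$
By Lemma 2.1, replacing $p_{Y|\mathbf S}$ by the conditional density of $\hat P$ costs at most $2\delta$.

It remains to replace the law of $Y$ within each bin $j$ by the uniform law. Let $a_j\le2$ be their distance. The cost is $\sum_jw_ja_j$, where $w_j=\sum_Q\pi(Q)\hat\pi(j|Q)$ and $Q$ ranges over the cells of $\mathbf S$. Lemma 2.1 gives $\sum_j|w_j-\pi(j)|\le2\delta$, and $\sum_j\pi(j)a_j=\|p_Y-\bar p_Y\|_1$. This proves the inequality.

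Under Regularity, the difference in (4) is $C$-Lipschitz and has Lebesgue $L_1$ norm at most $\Lambda t$. Its supremum norm is therefore at most $Ct^{1/(d+1)}$. Every cell has expected count at least $J^2/C$. By Chernoff's bound, all counts are within a factor $1\pm J^{-1/2}$ of their means, except with probability $CJ^de^{-J/C}$. Then $\|\hat p_{Y|\mathbf S}-p_{Y|\mathbf S}\|_\infty\le CJ^{-1/2}$. ∎

### 3.3 Necessity of the assumption

**Theorem 3.3.** *Fix a razor, an $L_1$-compact set $\mathcal P$ of densities, and a class $\mathcal M$ of models whose distributions lie in $\mathcal P$. The following are equivalent.*

- *(a) There is one modulus $\omega$ for which every model in $\mathcal M$ is $\omega$-minimal.*
- *(b) There are estimated lists $\mathcal L_n$ such that $P^n(\mathcal L_n\subseteq\mathrm{Min}(P))\to1$ for each $P\in\mathcal P$, and*
$$\sup_{\mathcal M}P^n(\mathcal L_n\text{ contains no subgraph of }G)\to0 .$$

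*Proof.* Let $\bar P^J$ be $P$ averaged over each cell. These averaging operators are contractions of $L_1$ that converge strongly to the identity. So $\|P-\bar P^J\|_1\to0$ uniformly on $\mathcal P$. Also
$$\|P^J-\bar P^J\|_1\le\sum_X\|p_X-\bar p_X\|_1\le d\,\|P-\bar P^J\|_1 .$$
Thus Grid Smoothness holds on $\mathcal P$ for some $\beta$, and (a) implies (b) by Theorem 3.1.

Suppose (a) fails. Then there are $t>0$ and models $\langle P_j,G_j\rangle\in\mathcal M$ in which every $F\subseteq G_j$ with $D_{P_j}(F)\le t$ has some $H\lhd F$ with $D_{P_j}(H)<1/j$. Pass to a subsequence with $G_j=G$ and $P_j\to P\in\mathcal P$.

If $F\subseteq G$ and $D_P(F)=0$, then eventually $D_{P_j}(F)\le t$. There are finitely many DAGs, so Lemma 2.1 gives some $H\lhd F$ with $D_P(H)=0$. Hence no subgraph of $G$ is in $\mathrm{Min}(P)$.

For fixed $n$ we have $P_j^n\to P^n$ in $L_1$. The supremum in (b) is therefore at least $P^n(\mathcal L_n\subseteq\mathrm{Min}(P))$, and the two requirements of (b) cannot both hold. ∎

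### 3.4 A counterexample for the VCSGS algorithm

VCSGS deletes an edge when some test accepts independence of its endpoints. It marks an unshielded triple as a non-collider when all tests omitting the middle vertex reject. The proof of Lemma 2.2.2 in [20] supposes that a test cannot keep rejecting along dependences that tend to zero. A uniformly consistent test can do so, and the theorem fails as stated.

***Counterexample.*** Let $k,T<1$. Use the tests that reject when $\epsilon_{\hat\pi}>\tau$, where $\tau=\tau_n\to0$ and $\tau_n/\delta_n\to\infty$. By the proof of Theorem 3.1, $|\epsilon_{\hat\pi}-\epsilon_P|\le4\delta_n$ with probability tending to one uniformly. So these tests are uniformly consistent.

Choose $\eta>0$ with $k<(1-\eta)/(1+\eta)$. Let $G$ have edges $X\to Y$, $X\to Z$ and $Y\to Z$. With $(u,v,w)=(2x-1,2y-1,2z-1)$, let
$$p=(1+auw)(1+avw)+buv,\qquad a=\sqrt{24\eta\tau},\quad b=4(1-\eta)\tau .$$
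Then $p_{X,Z}=1+auw$, $p_{Y,Z}=1+avw$ and $p_{X,Y}=1+4(1+\eta)\tau uv$.

We have $e(X\to Y)=4(1+\eta)\tau$, and taking $w=0$ gives $\Delta_P(X,Y|Z)\ge b$. Each edge into $Z$ has strength $a+O(a^2)$. Its only critical set is empty, and there $\Delta_P=a$. Smoothness and NZ hold once $\tau$ is small. So the model lies in $\phi^{k,L,T}$ for large $n$.

On the other hand,
$$\epsilon_P(X,Y|Z)=(1-\eta)\tau,\qquad\epsilon_P(X,Y)=(1+\eta)\tau,$$
and every dependence between $Z$ and another variable is $a/4+O(a^2)$, which is much larger than $\tau$. With probability tending to one, VCSGS deletes only $X-Y$ and marks the true collider $\langle X,Z,Y\rangle$ as a non-collider.

Theorems 2.3, 3.1 and 3.2 recover the intended conclusions of the thesis with Algorithm 1 in place of VCSGS.

## 4 Upper and Lower Bounds on the Rate

Let $\mathcal T$ be the class of $\Lambda$-regular $k$-triangle-faithful models. Let $\mathcal N$ be the class of $\Lambda$-regular $\omega$-minimal models, for any fixed razor. Fix a variable $Y$. We measure the error of a conditional density $q$ in the norm that defines edge strength:
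$$\ell(q,M)=\sup_{\mathbf x}\|q(\cdot|\mathbf x)-p(\cdot|\mathbf x_{Pa_G(Y)})\|_1 ,$$
where $\mathbf x$ ranges over all manipulations of the other variables.

A **band** is an estimate $\hat q$ with a data-dependent radius $\hat R$. The radius $\hat R=2$ amounts to "Unknown". A band is **$\gamma$-honest** on a class $\mathcal M$ if
$$\limsup_n\ \sup_{M\in\mathcal M}P^n\big(\ell(\hat q,M)>\hat R\big)\le\gamma .$$

For a DAG $F$, let $\mathbf N(F)$ be the non-descendants of $Y$ other than $Y$ and its parents. A set is **independent** in $F$ if no two of its members are adjacent.

A **base model** is a faithful model $M_0=\langle P_0,H_0\rangle$ that is $\Lambda_0$-regular for some $\Lambda_0<\Lambda$, and in which $Y$ has the same parent set $\mathbf S$ throughout the equivalence class. Put $\mathbf N=\mathbf N(H_0)$, and let $\alpha$ be the largest size of an independent subset of $\mathbf N$. Let $\lambda$ be the smallest positive number among $1$ and the values $\epsilon_{P_0}(X,X'|\mathbf W)$. Define
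$$r_n(m)=\Big(\frac{\log n}{n^2}\Big)^{1/(2m+5)},\qquad m_{\mathcal T}=|\mathbf S|+\alpha,\qquad m_{\mathcal N}=|\mathbf S|+|\mathbf N| .$$

**Theorem 4.1.** *Let $\mathcal M$ be $\mathcal T$ or $\mathcal N$.*

1. *There is a single band, $0$-honest on $\mathcal M$, such that at every base model with $\mathbf N\ne\emptyset$,*
$$P_0^n\big(\hat R\le C\,r_n(m_{\mathcal M})\big)\to1 .$$
*If $\mathbf N=\emptyset$, the same holds with $n^{-1/(|\mathbf S|+3)}$ in place of $r_n(m_{\mathcal M})$.*

2. *Take a base model with $\mathbf N\neq\emptyset$. Suppose $k\le\lambda/8$ if $\mathcal M=\mathcal T$, or $\omega(t)\le\lambda t/8$ for all $t$ if $\mathcal M=\mathcal N$. There is $c>0$ such that every band that is $\gamma$-honest on $\mathcal M$ satisfies*
$$\limsup_nP_0^n\big(\hat R\le c\,r_n(m_{\mathcal M})\big)\le2\gamma .$$

With a known graph, the radius $Cn^{-1/(|\mathbf S|+3)}$ is attainable (Lemma 4.2 below). This is $o(r_n(m))$ whenever $m>|\mathbf S|$. So the possibility of undetected parents costs a power of $n$.

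***Example.*** Let $Y$ be isolated, so that the rate with a known graph is $n^{-1/3}$. If the other variables form a complete graph, the rate on $\mathcal T$ is $(\log n/n^2)^{1/7}$, however many variables there are. If they are pairwise non-adjacent, it is $(\log n/n^2)^{1/(2d+3)}$. On $\mathcal N$ the latter rate applies in both cases.

### 4.1 Upper bound

For disjoint $\mathbf S,\mathbf B\subseteq\mathbf V\setminus\{Y\}$, put
$$\theta(\mathbf S,\mathbf B)=\sup_{\mathbf x}\|p(\cdot|\mathbf x_{\mathbf S},\mathbf x_{\mathbf B})-p(\cdot|\mathbf x_{\mathbf S})\|_1 .$$
The next lemma is proved in the Appendix. It follows the approach of building honest confidence sets from a quadratic statistic [4, 14], with a statistic of the kind used in closeness testing [1].

**Lemma 4.2.** *There are statistics $\hat q_{\mathbf S}$ and, for $\mathbf B\ne\emptyset$, $U(\mathbf S,\mathbf B)$ such that the following hold with probability tending to one uniformly over $\Lambda$-regular $P$:*

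1. $\sup_{\mathbf x}\|\hat q_{\mathbf S}(\cdot|\mathbf x_{\mathbf S})-p(\cdot|\mathbf x_{\mathbf S})\|_1\le C_1n^{-1/(|\mathbf S|+3)}$, *where $C_1$ depends only on $d$ and $\Lambda$;*
2. $\theta(\mathbf S,\mathbf B)\le U(\mathbf S,\mathbf B)$;
3. *if $\theta(\mathbf S,\mathbf B)=0$, then* $U(\mathbf S,\mathbf B)\le C\,r_n(|\mathbf S|+|\mathbf B|)$.

The independence number enters because two adjacent missed parents form a triangle with $Y$. Each of them must then be visible on its own.

**Lemma 4.3.** *Let $\langle P,G\rangle$ be regular and $F\subseteq G$. Put $\mathbf S=Pa_F(Y)$ and $\mathbf A=Pa_G(Y)\setminus\mathbf S$. Then $\theta(\mathbf S,\mathbf A)\le\theta(\mathbf S,\mathbf N(F))$. Under $k$-Triangle-Faithfulness,*
$$\theta(\mathbf S,\mathbf A)\le(1+2d/k)\max\{\theta(\mathbf S,\mathbf B):\mathbf B\subseteq\mathbf N(F)\text{ independent in }F\}.$$

*Proof.* Acyclicity of $G$ gives $\mathbf A\subseteq\mathbf N(F)$. The first claim follows by averaging over the remaining variables of $\mathbf N(F)$.

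Let $\mathbf A_1$ consist of the members of $\mathbf A$ that are adjacent in $G$ to another member. The set $\mathbf A_0=\mathbf A\setminus\mathbf A_1$ is independent in $G$, and hence in $F$.

If $X\in\mathbf A_1$ has a neighbor $Z\in\mathbf A$, then $Z\to Y$, so $Z$ is a non-collider on $\langle X,Z,Y\rangle$. Since $Z\notin\mathbf S$, the set $\mathbf S$ is critical for $X\to Y$. Therefore
$$k\,e(X\to Y)\le\Delta_P(X,Y|\mathbf S)\le2\,\theta(\mathbf S,\{X\}).$$

The density $p(\cdot|\mathbf x_{\mathbf S},\mathbf x_{\mathbf A_0})$ is a mixture of the mechanism over values of $\mathbf A_1$. Changing these values one at a time gives
$$\theta(\mathbf S,\mathbf A)\le\theta(\mathbf S,\mathbf A_0)+\sum_{X\in\mathbf A_1}e(X\to Y).$$
Singletons are independent sets, so the second claim follows. ∎

> **Algorithm 2: Mechanism Band**
>
> 1. Run Algorithm 1, using the triangle razor if $\mathcal M=\mathcal T$. If the mechanism of $Y$ is Unknown, return the uniform density and $\hat R=2$.
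> 2. Otherwise let $\mathbf S$ be the common parent set. For $\mathcal T$, let $\kappa=1+2d/k$ and let $\mathcal B$ contain the nonempty independent subsets of $\mathbf N(F)$, for all $F\in\mathcal L$. For $\mathcal N$, let $\kappa=1$ and let $\mathcal B$ contain the nonempty sets $\mathbf N(F)$, for all $F\in\mathcal L$.
> 3. Return $\hat q_{\mathbf S}$ and $\hat R=C_1n^{-1/(|\mathbf S|+3)}+\kappa\max_{\mathbf B\in\mathcal B}U(\mathbf S,\mathbf B)$, where an empty maximum is zero.

*Proof of Theorem 4.1(1).* By Theorems 2.3 and 3.1, $\mathcal L$ contains some $F\subseteq G$ with probability tending to one uniformly on $\mathcal M$. Lemma 4.2 holds simultaneously for the finitely many pairs $(\mathbf S,\mathbf B)$. On these events, Lemma 4.3 and the triangle inequality give $\ell(\hat q,M)\le\hat R$.

At a base model, $\mathcal L$ is the equivalence class of $H_0$ with probability tending to one, by Theorem 3.1(2) and Lemma 2.2. All its members have $\mathbf N(F)=\mathbf N$. Indeed, the consecutive triples on a shortest directed path from $Y$ to a descendant are unshielded non-colliders. The first edge has the same orientation throughout the class, so the whole path does.

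By the Markov condition, $\theta(\mathbf S,\mathbf B)=0$ for every $\mathbf B\in\mathcal B$. Since $|\mathbf S|+|\mathbf B|\le m_{\mathcal M}$ and $r_n(m)$ increases with $m$, Lemma 4.2(3) gives the stated radius. ∎

### 4.2 Lower bound

We use Ingster's method of random signs [2], with a random location. The additional work is to keep the alternatives inside the causal class.

*Proof of Theorem 4.1(2).* For $\mathcal T$, let $\mathbf B\subseteq\mathbf N$ be independent of size $\alpha$. For $\mathcal N$, let $\mathbf B=\mathbf N$. Put $m=|\mathbf S|+|\mathbf B|$, $J=\lceil1/r_n(m)\rceil$ and $h=1/J$. Form the DAG $G$ by adding to $H_0$ the edges $X\to Y$ for $X\in\mathbf B$.

*The alternatives.* For a cell $Q=\prod_i[a_i,a_i+h]$ of $[0,1]^{\mathbf S\cup\mathbf B}$ and signs $\sigma\in\{\pm1\}^J$, define
$$\Phi_Q(\mathbf x)=\prod_i\varphi\big((x_i-a_i)/h\big),\qquad\Psi_\sigma(y)=\sigma_j\sin(2\pi Jy)\quad\text{for $y$ in bin }j,$$
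where $\varphi(z)=\max\{0,\min(z,1-z)\}$. Keep the other mechanisms of $M_0$, and give $Y$ the mechanism
$$p_0(y|\mathbf x_{\mathbf S})+\eta h\,\Phi_Q(\mathbf x)\Psi_\sigma(y).$$

The joint density is $p=p_0(1+g)$, where $g=g_{Q,\sigma}=\eta h\Phi_Q\Psi_\sigma/p_0(y|\mathbf x_{\mathbf S})$. We have $|g|\le C\eta h$, and $g$ is $C\eta$-Lipschitz. For a small fixed $\eta>0$, the distribution $P=P_{Q,\sigma}$ is therefore $\Lambda$-regular and Markov to $G$. Its mechanism for $Y$ is at distance exactly $c_1h$ from that of $M_0$, where $c_1=2^{1-m}\eta/\pi$.

Put $\rho=\|P-P_0\|_1=\mathbb E_0|g|\le Ch$. Faithfulness and Lemma 2.1 give, for large $n$,
$$\epsilon_P(X,X'|\mathbf W)\ge\lambda/2\quad\text{whenever $X,X'$ are d-connected given $\mathbf W$ in }H_0. \tag{5}$$

*Membership in $\mathcal T$.* Let $\mathbf W$ be critical for an edge of $G$. We claim that the endpoints are d-connected given $\mathbf W$ in $H_0$. This is clear for an edge of $H_0$. For a new edge $X\to Y$, the third vertex $Z$ of the triangle is not in $\mathbf B$, because $\mathbf B$ is independent. So the path $\langle X,Z,Y\rangle$ lies in $H_0$, and criticality makes it active.

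By (5), $\Delta_P\ge\lambda/2\ge2k$ for every edge and critical set. All strengths are at most $2$, so $\langle P,G\rangle\in\mathcal T$.

*Membership in $\mathcal N$.* We use one more lemma, proved in the Appendix.

**Lemma 4.4.** *For large $n$, uniformly in $Q$ and $\sigma$, we have $\epsilon_P(X,Y|\mathbf W)\ge\rho/2$ for all $X\in\mathbf B$ and $\mathbf W\subseteq\mathbf V\setminus\{X,Y\}$.*

If $t\ge4\rho$, take $F=H_0$ in (1). Its misfit is at most $4\rho$. By (R1), (F1) and (5), every $H\lhd H_0$ has misfit at least $\lambda/2\ge\omega(t)$.

If $t<4\rho$, take $F=G$. By (R1), (F1), (5) and Lemma 4.4, every $H\lhd G$ has misfit at least $\rho/2>t/8\ge\omega(t)$.

Thus $\langle P,G\rangle\in\mathcal N$. The same arguments with $\rho=0$ and $G=H_0$ show that $M_0\in\mathcal M$.

*Indistinguishability.* Let $\bar P$ be the uniform mixture of the laws $P_{Q,\sigma}^n$. The inner product $\mathbb E_0[g_{Q,\sigma}g_{Q',\sigma'}]$ vanishes if $Q\ne Q'$. If $Q=Q'$, it equals $\sum_j\sigma_j\sigma'_jb_{Q,j}$ with $0\le b_{Q,j}\le C\eta^2h^{m+3}$.

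The quantity $1+\chi^2(\bar P,P_0^n)$ is the average of $(1+\mathbb E_0[g_{Q,\sigma}g_{Q',\sigma'}])^n$ over all pairs. Using $1+z\le e^z$ and $\cosh z\le e^{z^2/2}$,
$$\chi^2(\bar P,P_0^n)\le J^{-m}\max_Q\prod_j\cosh(nb_{Q,j})\le J^{-m}\exp\big(C\eta^4n^2h^{2m+5}\big)\le J^{-m}n^{C\eta^4}.$$
Since $m\ge1$ and $J$ grows as a power of $n$, this tends to zero for small $\eta$. Hence $\|\bar P-P_0^n\|_1\to0$.

*Conclusion.* Let $E$ be the event $\ell(\hat q,M_0)\le\hat R\le c_1h/3$. On $E$ the band misses every alternative. Honesty gives $\limsup\bar P(E)\le\gamma$, and therefore $\limsup P_0^n(E)\le\gamma$. Honesty at $M_0$ then gives $\limsup P_0^n(\hat R\le c_1h/3)\le2\gamma$. Finally, $h\ge r_n(m)/2$. ∎

## 5 Discussion

Uniform consistency with weak edges holds under quantitative minimality and Grid Smoothness, with neither triangle-faithfulness nor positivity. Theorem 4.1 measures what the stronger assumption of the thesis still provides: it reduces the effective number of possible missed parents from $|\mathbf N|$ to $\alpha$.

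Several limits remain. We assume causal sufficiency and a fixed number of variables, and Algorithm 1 enumerates all DAGs. The lower bound requires $k$, or $\omega$, to be small relative to the base model. The sharp rates concern the norm of edge strength; we have not determined them for the pointwise distance or for total effects.

## Appendix

### A.1 Proof of Lemma 2.4

Write $\Delta=\Delta_P(X,Y|\mathbf W)$. The function $f(\mathbf w,x)=\|p_{Y|\mathbf w,x}-p_{Y|\mathbf w}\|_1$ is $2L$-Lipschitz, and its maximum is at least $\Delta/2$. So $f\ge\Delta/4$ within sup-norm distance $r=\Delta/(8dL)$ of a maximizer.

The part of this neighborhood inside the unit cube has volume at least $r^{|\mathbf W|+1}$. The chain rule and NZ($T$) give $p_{\mathbf W,X}\ge T^{|\mathbf W|+1}$. Since $|\mathbf W|+2\le d$,
$$\epsilon_P(X,Y|\mathbf W)=\mathbb Ef\ge(\Delta/4)(Tr)^{|\mathbf W|+1}\ge(Tr)^d. \qquad∎$$

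### A.2 Proof of Lemma 4.2

*Binning.* Consider $m$ conditioning variables and $J$ bins per axis, and put $\nu=\lfloor n/(4\Lambda J^m)\rfloor$. Each cell $Q$ of the conditioning variables has expected count at least $4\nu$. By Chernoff's bound, all cells contain at least $2\nu$ observations except with probability $J^me^{-\nu/2}$. This tends to zero for both choices of $J$ below. On the exceptional event, define the statistics arbitrarily.

Let $\pi_Q$ be the law of the bin of $Y$ given $Q$. For the analysis, extend the sample to an infinite sequence. The bins of $Y$ for the first $2\nu$ observations in $Q$ are then independent draws from $\pi_Q$, independently across cells. Regularity gives
$$\pi_Q(j)\le\Lambda^2/J,\qquad|J\pi_Q(j)-p(y|\mathbf x)|\le C/J\quad(\mathbf x\in Q,\ y\text{ in bin }j). \tag{6}$$

*Part 1.* Condition on $\mathbf S$ and take $J=\lceil n^{1/(|\mathbf S|+3)}\rceil$, so that $\nu\asymp J^3$. In each cell, let $\hat q_{\mathbf S}$ be the histogram of the first $\nu$ observations. By (3), (6) and a union bound, its error is at most $2\sqrt{J/\nu}+C/J\le C/J$ in every cell, except with probability $J^{|\mathbf S|}e^{-J/2}$.

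*Parts 2 and 3.* Condition on $\mathbf S\cup\mathbf B$ and take $J=\lceil1/r_n(m)\rceil$, so that $\nu\asymp J^{5/2}\sqrt{\log n}$. Consider two distinct cells $Q,Q'$ with the same projection on $\mathbf S$, and put $\mu=\pi_Q-\pi_{Q'}$. Let $\xi$ be the empirical version of $\mu$ from the first $\nu$ observations in each cell, and $\xi'$ the version from the next $\nu$. Put $\Gamma=\langle\xi,\xi'\rangle$.

For a fixed unit vector $w$, the variable $\langle w,\xi-\mu\rangle$ is a mean of $\nu$ independent centered terms. They are bounded by $4$ and, by (6), have variance at most $2\Lambda^2/J$. Bernstein's inequality gives, for $0<z\le\nu/J$,
$$\Pr\Big(|\langle w,\xi-\mu\rangle|>C\sqrt{z/(J\nu)}\Big)\le2e^{-z}. \tag{7}$$
The same holds for $\xi'$.

Apply (7) with $z=3J$, which is allowed for large $n$, to a $\tfrac12$-net of the unit sphere with at most $5^J$ points. This gives $\|\xi-\mu\|_2\le C/\sqrt\nu$ except with probability $2e^{-J}$.

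Next write
$$\Gamma-\|\mu\|_2^2=\langle\mu,\xi-\mu\rangle+\langle\xi,\xi'-\mu\rangle .$$
Apply (7) with $z=3\log n$ to both terms, conditioning on $\xi$ for the second. Put $\zeta=C\sqrt{\log n/(J\nu)}$. Except with a further probability $4n^{-3}$,
$$\big|\Gamma-\|\mu\|_2^2\big|\le\zeta\big(2\|\mu\|_2+C/\sqrt\nu\big)\le\tfrac12\|\mu\|_2^2+2\zeta^2+C\zeta/\sqrt\nu\le\tfrac12\|\mu\|_2^2+CJ^{-3}. \tag{8}$$
There are at most $n^2$ pairs, so (8) holds for all of them with probability tending to one uniformly.

Since $p(\cdot|\mathbf x_{\mathbf S})$ is a mixture over $\mathbf x_{\mathbf B}$, (6) gives $\theta(\mathbf S,\mathbf B)\le\max\|\mu\|_1+C/J$, with the maximum over pairs. By (8),
$$\|\mu\|_1\le\sqrt J\,\|\mu\|_2\le\sqrt{2J\Gamma_+}+C/J .$$
Part 2 therefore holds for $U=\max\sqrt{2J\Gamma_+}+C/J$, with a large enough constant.

If $\theta(\mathbf S,\mathbf B)=0$, then (6) gives $|\mu_j|\le C/J^2$, so $\|\mu\|_2^2\le CJ^{-3}$. By (8), $\Gamma\le CJ^{-3}$, and $U\le C/J\le C\,r_n(m)$. ∎

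### A.3 Proof of Lemma 4.4

By (5), we may assume that $X$ and $Y$ are independent given $\mathbf W$ under $P_0$. Let $f$ be the indicator that $X$ lies in the corresponding side of $Q$, and let $s=\operatorname{sign}\Psi_\sigma(Y)$. Then $gfs=|g|$. Write $f_0,s_0$ for the conditional means given $\mathbf W$ under $P_0$, and $f_1,s_1$ for those under $P$.

We have $|f_0|\le Ch$, because conditional densities are bounded. We also have $|s_0|\le Ch$, because $s$ integrates to zero on each bin and $p_0(y|\mathbf w)$ is Lipschitz. Conditional independence under $P_0$ now gives
$$\mathbb E_P[(f-f_0)(s-s_0)]=\mathbb E_0[g(f-f_0)(s-s_0)]\ge(1-Ch)\rho .$$

Moreover
$$f_1-f_0=\frac{\mathbb E_0[g(f-f_0)|\mathbf W]}{\mathbb E_0[1+g|\mathbf W]},$$
and likewise for $s$. Hence $|f_1-f_0|\le C\,\mathbb E_0[\,|g|\mid\mathbf W]$ and $|s_1-s_0|\le Ch$.

Since $|fs|\le1$,
$$\epsilon_P(X,Y|\mathbf W)\ge\mathbb E_P\operatorname{Cov}_P(f,s|\mathbf W)=\mathbb E_P[(f-f_0)(s-s_0)]-\mathbb E_P[(f_1-f_0)(s_1-s_0)]\ge(1-Ch)\rho .$$
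This is at least $\rho/2$ for large $n$. ∎

The use of binning for smooth conditional independence problems follows [11]. The concentration inequalities are standard [10], and limits on the adaptivity of honest nonparametric inference go back to [6, 9].
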